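# Every Offline Submodular Maximization Algorithm Can Be Adapted to Bandit Feedback, at an Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial bandits with submodular expected rewards and bandit feedback. Existing black-box reductions apply only to offline algorithms that have been proved robust to errors in the value oracle. We show that this hypothesis is unnecessary, and we determine the worst-case cost of removing it.

Take any family of actions of size at most $K$ and any $\alpha$-approximation algorithm that makes $N$ exact queries to feasible actions. A simple wrapper makes the algorithm lose only $O(K^2\epsilon)$ under oracle error $\epsilon$. This gives $\alpha$-regret $\tilde O(K^{4/3}N^{1/3}T^{2/3})$ over horizon $T$.

Both bounds are tight against all algorithms. We construct a monotone submodular problem on $n$ arms with a polynomial-time $1/4$-approximation, on which oracle error $O(n^{-2})$ forces exponentially many queries for any prescribed constant ratio. For a related problem, we match the regret bound up to logarithmic factors, for horizons up to $2^{\Omega(n)}$. In particular, $\mathrm{poly}(n)\sqrt T$ $\alpha$-regret is impossible for submodular rewards under general constraints, even when $\alpha$ is achievable offline in polynomial time.

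## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) problem, a learner repeatedly chooses a feasible subset of $n$ base arms. Under bandit feedback it sees only a noisy reward for the whole subset. Since there may be exponentially many subsets, the learner is usually compared with what an offline approximation algorithm could guarantee from exact function values.

Nie et al. (2023) gave a general way to use such an algorithm online: answer each of its queries with an empirical mean, and then commit to its output. Their reduction has one hypothesis. The algorithm must be $(\alpha,\delta)$-*robust*, meaning that oracle errors of size $\epsilon$ cost it at most $\delta\epsilon$. The resulting $\alpha$-regret is $\tilde O(\delta^{2/3}N^{1/3}T^{2/3})$.

Empirical means need not form a submodular function, so the offline guarantee does not apply to them. Robustness has therefore been established one algorithm at a time, by repeating the offline analysis with error terms. This leaves three questions. Can every offline guarantee be transferred to bandit feedback? How accurate must the oracle be? Is the rate $T^{2/3}$ necessary? Nie et al. explicitly left open whether $\sqrt T$ is possible.

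We answer these questions for submodular rewards in their model, where the feasible family is arbitrary and only feasible actions can be played. Our contributions are as follows.

**1.** Every value-oracle algorithm for submodular maximization becomes $(\alpha,O(K^2))$-robust when a fixed concave function of the set size is added to the oracle's answers (Theorem 3). No extra queries are needed.

**2.** Every such algorithm yields $\alpha$-regret $\tilde O(K^{4/3}N^{1/3}T^{2/3})$ (Theorem 4). Hence efficient offline approximation and efficient bandit learning achieve the same ratios (Corollary 5).

**3.** The quadratic loss is necessary (Theorem 6). It applies to every algorithm for the problem we construct, whether or not that algorithm uses a reduction. The oracle error that all submodular maximization problems tolerate is therefore $\Theta(n^{-2})$.

**4.** The regret bound is optimal up to logarithmic factors (Theorem 7). None of its three exponents can be lowered while the others are kept.

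The upper bounds have short proofs, and the lower bounds are the main technical work. The action families in the lower bounds are not down-closed, so they do not preclude better rates for particular constraints such as cardinality.

Section 2 reviews related work and Section 3 defines the problem. Section 4 treats robustness, Section 5 gives the bandit algorithm, and Section 6 gives the lower bounds. Section 7 concludes. The remaining proofs are in the appendices.

## 2 Related Work

| | Nie et al. (2023) | This paper (submodular rewards) |
|---|---|---|
| Algorithms covered | Those proved robust | All that use feasible value queries |
| Upper bound on $\delta$ | Case by case | $2K^2+6K+2$ |
| Lower bound on $\delta$ | None | $\Omega(K^2)$ |
| $\alpha$-regret upper bound | $\tilde O(\delta^{2/3}N^{1/3}T^{2/3})$ | $\tilde O(K^{4/3}N^{1/3}T^{2/3})$ |
| $\alpha$-regret lower bound | Left open | $\tilde\Omega(K^{4/3}N^{1/3}T^{2/3})$ |

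*Table 1. The lower bounds hold for problems with $K=\Theta(n)$ and $N=O(n\log n)$. The regret lower bound is shown for $n^5\le T\le 2^{cn}$.*

**Offline-to-online reductions.** Niazadeh et al. (2021) adapt robust greedy algorithms to adversarial bandits under a further structural condition. In the stochastic setting, separate robustness analyses have been given for unconstrained maximization (Fourati et al., 2023), $k$-submodular maximization (Nie et al., 2024), welfare maximization (Pokhriyal et al., 2026), and matroid constraints (Aggarwal, 2026). Bhawalkar et al. (2025) also assume a robust algorithm in their reduction for persistent noise. A tailored analysis can give a smaller $\delta$ than ours, such as $2K$ for greedy.

**Concave corrections.** Adding a strictly submodular function to restore submodularity is an old device. It is used to write set functions as differences of submodular functions (Narasimhan and Bilmes, 2005; Iyer and Bilmes, 2012), in hardness constructions (Vondrák, 2013), and in the study of approximate submodularity (Chierichetti et al., 2022). Lemma 2 is a form of this device. We use the fact that it can be applied one query at a time. Kerger et al. (2024) prove a transfer theorem in the same spirit for first-order convex optimization.

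**Lower bounds.** Horel and Singer (2016) show that relative error slightly above $n^{-1/2}$ makes cardinality-constrained maximization exponentially hard. Tajdini et al. (2024) prove $T^{2/3}$ lower bounds for regret against a noisy greedy solution. That quantity is at least the $(1-1/e)$-regret, so their result does not bound the latter from below.

Our constructions borrow two ideas. Prescribing submodular values on many well-separated sets goes back to Balcan and Harvey (2011). Obtaining $T^{2/3}$ by making informative actions costly comes from partial monitoring (Cesa-Bianchi et al., 2006).

## 3 Problem Statement

Let $\Omega$ be a set of $n$ arms, and let $D\subseteq2^\Omega$ be a family of feasible actions, each of size at most $K$, where $K\ge1$. Write $f(A\mid X)=f(A\cup X)-f(X)$. The function $f$ is *submodular* if $f(e\mid X)\ge f(e\mid X')$ whenever $X\subseteq X'$ and $e\notin X'$. It is *monotone* if these marginals are nonnegative, and *normalized* if $f(\emptyset)=0$.

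Throughout, $\mathcal F$ is the class of all nonnegative submodular functions on $2^\Omega$, optionally restricted to be monotone, normalized, or both. We write $\mathrm{OPT}$ for a maximizer of $f$ over $D$.

An *$\alpha$-approximation algorithm with $N$ queries* is a possibly randomized algorithm $\mathcal A$ with the following guarantee. For every $f\in\mathcal F$, it makes at most $N$ exact value queries, all in $D$, and returns $S\in D$ with $\mathbb E f(S)\ge\alpha f(\mathrm{OPT})$.

We assume nothing about $\mathcal A$ on inputs outside $\mathcal F$. If it exceeds its query or time limit, or names an infeasible set, we stop it and use a default feasible action.

In the bandit problem the learner plays $A_t\in D$ for $t=1,\dots,T$. Rewards lie in $[0,1]$ and are i.i.d. given the action, with mean $f(A_t)$ for an unknown $f\in\mathcal F$. The expected $\alpha$-regret is

$$
\mathbb E[\mathcal R_T]=\alpha Tf(\mathrm{OPT})-\mathbb E\sum_{t=1}^Tf(A_t).
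$$

## 4 Robustness of Offline Algorithms

**Definition 1.** An algorithm is *$(\alpha,\delta)$-robust* if, given $\epsilon>0$ and an oracle $\hat f$ with $|\hat f-f|\le\epsilon$ on $D$ for some $f\in\mathcal F$, it returns $S\in D$ with
$$\mathbb E f(S)\ge\alpha f(\mathrm{OPT})-\delta\epsilon .$$

This is the notion of Nie et al. (2023), except that the algorithm is told $\epsilon$. A bandit learner knows its own confidence radius, so this costs nothing online. Remark 1 treats unknown $\epsilon$.

Write $(z)_+=\max\{z,0\}$ and define

$$
h(s)=4\sum_{j=0}^{s-1}(K+1-j)_+ .
$$

Then $h$ is nondecreasing, $h(0)=0$, and $h(K)=2K(K+3)$.

**Lemma 2.** *Suppose $\xi:2^\Omega\to[-\epsilon,\epsilon]$ vanishes on sets of size greater than $K$. Then $u(S)=\xi(S)+\epsilon h(|S|)$ is monotone and submodular.*

*Proof.* Let $a,b\notin S$ be distinct. If $|S|\le K$, then $u(a\mid S)\ge4\epsilon-2\epsilon>0$. Moreover, the second difference
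$$u(S\cup\{a,b\})-u(S\cup\{a\})-u(S\cup\{b\})+u(S)$$
receives $-4\epsilon$ from $\epsilon h$ and at most $4\epsilon$ from $\xi$. If $|S|>K$, the first and second differences both vanish. Nonpositive second differences characterize submodularity. ∎

The *regularized algorithm* $\mathcal A^{\rm reg}$ runs $\mathcal A$ and answers each query $S\ne\emptyset$ with

$$
\hat f(S)+\epsilon h(|S|).
$$

It answers a query to $\emptyset$ with $0$ if $\mathcal F$ is normalized, and with $(\hat f(\emptyset))_+$ otherwise.

**Theorem 3.** *If $\mathcal A$ is an $\alpha$-approximation algorithm with $N$ queries, then $\mathcal A^{\rm reg}$ makes at most $N$ queries and is $(\alpha,\,2K^2+6K+2)$-robust.*

*Proof.* Replace $\hat f(\emptyset)$ by the answer specified above, which does not increase the error. Set $\xi=\hat f-f$ on $D$ and $\xi=0$ elsewhere. Every answer that $\mathcal A$ receives is then an exact value of

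$$
g(S)=f(S)+\xi(S)+\epsilon h(|S|).
$$

By Lemma 2, $g$ is submodular, and it is monotone whenever $f$ is. It is at least $f$ on nonempty sets, and its value at $\emptyset$ is admissible by construction. Hence $g\in\mathcal F$.

On $D$ we have $f-\epsilon\le g\le f+(1+h(K))\epsilon$. Applying the guarantee of $\mathcal A$ to $g$, with $\mathrm{OPT}$ still the maximizer of $f$, gives

$$
\mathbb E f(S)\ge\alpha g(\mathrm{OPT})-(1+h(K))\epsilon\ge\alpha f(\mathrm{OPT})-(2+h(K))\epsilon. \qquad ∎
$$

**Remark 1 (unknown error).** If $\epsilon\le1$ is unknown, run the wrapper with the guesses $1,\frac12,\dots,2^{-J}$ and keep the output with the largest $\hat f$. Let $\epsilon'=\max\{\epsilon,2^{-J}\}$. Some guess lies in $[\epsilon',2\epsilon']$, and the final selection loses at most $2\epsilon$. The total loss is at most $(2\delta+2)\epsilon'$.

**Remark 2 (scope).** The same function $g$ works for submodular minimization. With $K=n$, it also works for offline algorithms that query infeasible sets, provided that $\hat f$ is accurate there. The proof does need $\mathcal A$ to be correct on all of $\mathcal F$. Correctness on a subclass, such as coverage functions, is not enough for this argument.

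## 5 Regularized Explore-Then-Commit: Offline to Stochastic

We combine the wrapper with the explore-then-commit procedure of Nie et al. (2023).

> **Algorithm 1: Regularized Explore-Then-Commit**
>
> **Input:** horizon $T$, size bound $K$, and an offline algorithm $\mathcal A$ with $N$ queries.
>
> 1. Set $\delta=2K^2+6K+2$, $\ \epsilon=\left(\frac{N\ln(2NT)}{\delta T}\right)^{1/3}$, and $r=\left\lceil\frac{\ln(2NT)}{2\epsilon^2}\right\rceil$.
> 2. Run $\mathcal A^{\rm reg}$ with parameter $\epsilon$. When it first queries $S$, play $S$ for $r$ rounds and store the empirical mean as $\hat f(S)$.
> 3. Play its output in all remaining rounds.

**Theorem 4.** *For every $\alpha$-approximation algorithm with $N\ge1$ queries and every $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_T]=O\!\left(K^{4/3}N^{1/3}T^{2/3}(\log T)^{1/3}\right).$$

Exploration costs at most $Nr$, and Theorem 3 bounds the remaining loss by about $\delta\epsilon T$. Appendix A gives the details and proves the following equivalence.

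**Corollary 5.** *Fix $\mathcal F$, $\alpha$, and a collection of feasible families. For functions bounded by $1$ on $D$, the following are equivalent.*

1. *Some algorithm with exact feasible queries obtains expected value at least $\alpha f(\mathrm{OPT})-\eta$ in time $\mathrm{poly}(n,1/\eta)$, for every $\eta>0$.*
2. *Some bandit algorithm runs in time $\mathrm{poly}(n,T)$ and has $\alpha$-regret at most $\mathrm{poly}(n)\,T^{1-c}$, for a constant $c>0$.*

**Remark 3 (knapsack constraints).** The knapsack bounds of Nie et al. (2023) grow with the ratio of the budget to the smallest cost, which can be arbitrarily large. Theorem 4 removes this dependence. For example, Greedy+Max (Yaroslavtsev et al., 2020) uses $O(Kn)$ feasible queries. It therefore gives $1/2$-regret $\tilde O(K^{5/3}n^{1/3}T^{2/3})$ for arbitrary costs.

## 6 Lower Bounds for Submodular Maximization

### 6.1 Results

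In both theorems, membership in $D$ is decidable in polynomial time, and the offline algorithm works for all nonnegative monotone submodular functions. The hard functions are normalized, monotone, submodular, and take values in $[0,1]$. The lower bounds allow unlimited computation.

**Theorem 6 (oracle error).** *For every $\gamma\in(0,1/4)$ there are $c_1,c_2>0$ such that, for all large $n$, some family $D$ has the following properties.*

1. *There is a polynomial-time $1/4$-approximation algorithm with $O(n\log n)$ queries.*
2. *For every algorithm making at most $2^{c_1n}$ queries in $D$, there are a function $f$ with $f(\mathrm{OPT})\ge1/2$ and an oracle with error at most $c_2/n^2$ on which the algorithm obtains expected value at most $\gamma f(\mathrm{OPT})$.*

*Consequently, every $(\alpha,\delta)$-robust algorithm within this query bound has $\delta\ge(\alpha-\gamma)n^2/(2c_2)$.*

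**Theorem 7 (regret).** *There is an absolute constant $c>0$ such that, for all large $n$, some family $D$ has the following properties.*

1. *There is a polynomial-time $1/5$-approximation algorithm with $O(n\log n)$ queries.*
2. *For every $T\le2^{cn}$, every bandit algorithm has $1/5$-regret at least $c\min\{T,\,n^{5/3}T^{2/3}\}$ on some instance with Bernoulli rewards.*

On this problem, Theorem 4 gives regret $O(n^{5/3}T^{2/3}(\log n\log T)^{1/3})$.

### 6.2 The Action Family

The construction allows a marginal of size $1/k$ to be measured only through a chain of comparisons. Each link halves the signal, until it has size about $1/k^2$. An exact algorithm can undo the halving, but doing so magnifies the nonlinearity of $f$ by a factor of about $k$. This is just affordable, because the relevant second differences of a monotone submodular function average $O(1/k^2)$.

Fix $\theta\in(0,1)$, let $m=\lceil2/\theta\rceil$, and let $k$ be sufficiently large in terms of $\theta$. The ground set has three parts.

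**Main arms.** There are $k$ groups of $m$ arms. A *transversal* contains exactly one arm from each group. A *label* is a pair $(S,i)$ such that $i\notin S$ and $S\cup\{i\}$ is contained in a transversal.

**Tag arms.** There is a set $C$ of $\Theta(mk)$ arms, and each label has a *tag* $\tau(S,i)\subseteq C$ of size $|C|/2$. Distinct tags are at Hamming distance at least $\kappa|C|$, for an absolute constant $\kappa\in(0,1]$.

To construct the tags, write the label using $2mk$ bits. Apply a polynomial-time encodable binary code of constant rate and constant relative distance (Justesen, 1972). Then replace each $0$ by $01$ and each $1$ by $10$.

**Helper arms.** Set

$$
\ell=\lfloor\log_2(k/(3m))\rfloor,\qquad L_j=\lceil k\,2^{-(\ell-j)/4}\rceil\quad(1\le j\le\ell).
$$

Level $j$ has two pools $H_j$ and $H_j'$, each with $4L_j$ arms. Let $H$ be the union of all the pools.

Define an additive weight $\psi$ equal to $(-1/2)^j$ on each arm of $H_j$, to $-(-1/2)^j$ on each arm of $H_j'$, and to $1$ on each main arm. Summing geometric series gives $|H|=O(k)$ and, for large $k$,

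$$
\sum_{e\in H}|\psi(e)|=O(k2^{-\ell/4}+1)\le\theta k. \tag{1}
$$

For fixed $\theta$, the ground set has $\Theta(k)$ arms. Other values of $n$ are reached by adding unused arms.

**Actions.** Let $Z=C\cup H$. The family $\mathcal P$ of *probes* consists of $Z$ and all sets

$$
S\cup\tau(S,i)\cup U,\qquad (S,i)\text{ a label},\quad U\subseteq H\cup\{i\},\quad|\psi(U)|\le2^{-\ell}. \tag{2}
$$

The subfamily $\mathcal S$ of *silent* probes consists of $Z$ and the sets (2) with $\psi(U)=0$.

Every transversal is contained in a silent probe, since two arms of $H_1$ balance $i$. Membership in either family can be tested by trying every $i$.

### 6.3 Exact and Inexact Queries

The first lemma, proved in Appendix B, shows that exact queries suffice.

**Lemma 8.** *There is a polynomial-time randomized algorithm that, for every monotone submodular $f$, makes $O(mk\log k)$ queries in $\mathcal P$ and returns $A\in\mathcal S$ with*
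$$\mathbb E f(A\mid\emptyset)\ge\tfrac14\max_{A^*\in\mathcal P}f(A^*\mid\emptyset).$$

The second lemma, proved in Appendix C, hides a transversal from almost all probes.

**Lemma 9.** *There are an absolute constant $c_0$, a number $\sigma\in[30\theta,c_0\theta]$, and a function $\Gamma$ with $0\le\Gamma\le\Gamma(Z)=\sigma$ such that the following holds. For every transversal $x$, there is a normalized monotone submodular function $f_x$ satisfying:*

*(a) $|A\cap x|/k\le f_x(A)\le|A\cap x|/k+\sigma$ for every set $A$;*

*(b) $f_x(Z)=\sigma$, and every probe $A$ of the form (2) has*

$$
f_x(A)=\Gamma(A)+\left(\frac{|S\cap x|}{k}-\theta\right)_++\frac{\mathbf 1[i\in x]}{k}\,\psi(U). \tag{3}
$$

The last term of (3) vanishes on silent probes. On every probe its magnitude is at most

$$
\epsilon_0:=2^{-\ell}/k\le6m/k^2 .
$$

Call a probe (2) *heavy for $x$* if $|S\cap x|>\theta k$. The probe $Z$ is never heavy. If $x$ is a uniformly random transversal, then $\mathbb E|S\cap x|\le\theta k/2$. By Hoeffding's inequality, any fixed probe is heavy with probability at most

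$$
p:=e^{-\theta^2k/2}. \tag{4}
$$

*Proof of Theorem 6.* Take $D=\mathcal P$ and choose $\theta$ so that $c_0\theta\le\gamma/2$. Part 1 follows from Lemma 8 and $f(\emptyset)\ge0$.

For part 2, draw $x$ uniformly. Let $\hat f_x$ be $f_x$ with the last term of (3) removed. Its error is at most $\epsilon_0$, and it equals $\Gamma$ on every probe that is not heavy.

Run a $Q$-query algorithm on the oracle $\Gamma$. This run is independent of $x$. By (4), except with probability $(Q+1)p$, neither its queries nor its output are heavy. In that case the run on $\hat f_x$ is identical, and its output has value at most $\sigma+\epsilon_0$.

Since $f_x\le2$, the expected value of the output is at most $\sigma+\epsilon_0+2(Q+1)p$. This is at most $\gamma$ when $Q\le p^{-1/2}$ and $k$ is large. By averaging, the same bound holds for some fixed $x$. The optimum is at least $1$ by Lemma 9(a). Scaling all functions and oracles by $1/2$ gives the stated normalization. ∎

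Theorem 7 needs one more step. We attach a second problem on which the ratio $1/5$ is easy to attain and exponentially hard to exceed. The learner must then solve the first problem even when its rewards are scaled down to a small $\Delta$, and each informative probe costs a constant. Appendix D carries this out.

## 7 Conclusions

For submodular rewards, an offline value-oracle guarantee is enough to obtain a bandit algorithm with the same ratio. Over arbitrary action families, the worst-case price is $\delta=\Theta(K^2)$, and regularized explore-then-commit is optimal up to logarithmic factors.

Our hard families rely on forbidding subsets of feasible actions. Whether down-closed families always admit a subquadratic $\delta$ is not settled here.

## Appendix A. Proofs for the Regret Upper Bound

### A.1 Proof of Theorem 4

Regret never exceeds $T$, so assume $N\le T$. We show that

$$
\mathbb E[\mathcal R_T]\le Nr+\delta\epsilon T+1. \tag{5}
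$$

This is trivial if $Nr>T$, so assume $Nr\le T$.

Conditioning on accurate estimates could bias the coins of $\mathcal A$. We avoid this with a clipping coupling, as in Aggarwal (2026). Draw $r$ rewards in advance for every $S\in D$, and let $\hat f(S)$ be their mean. Let $\tilde f(S)$ be $\hat f(S)$ clipped to $[f(S)-\epsilon,f(S)+\epsilon]$.

The table $\tilde f$ is independent of the coins of $\mathcal A$. By Theorem 3, the output $\tilde S$ of the run on $\tilde f$ satisfies $\mathbb E f(\tilde S)\ge\alpha f(\mathrm{OPT})-\delta\epsilon$.

With the same coins, the runs on $\hat f$ and $\tilde f$ agree until a query has error greater than $\epsilon$. The rewards of a newly queried set are independent of the run so far. Hoeffding's inequality therefore bounds the probability of disagreement by $2Ne^{-2r\epsilon^2}\le1/T$. So the actual output $S$ satisfies $\mathbb E f(S)\ge\mathbb E f(\tilde S)-1/T$.

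The sum of the mean rewards of the played actions is at least $(T-Nr)f(S)\ge Tf(S)-Nr$. This proves (5).

Finally, $Nr\le N+\delta\epsilon T/2$ and $N\le N^{1/3}T^{2/3}$, while

$$
\delta\epsilon T=\delta^{2/3}\,(N\ln(2NT))^{1/3}\,T^{2/3}. \qquad ∎
$$

### A.2 Proof of Corollary 5

Assume statement 1, with $N\le(2n/\eta)^b$ queries for a constant $b$. Run Algorithm 1, halving every answer passed to the offline algorithm.

If $\delta\epsilon\le1$, then $g/2\in\mathcal F$ is bounded by $1$ on $D$. The proofs of Theorems 3 and 4 then give (5) with an additional $2\eta T$. If $\delta\epsilon>1$, that bound is trivial. Taking $\eta=T^{-1/(b+3)}$ gives statement 2 for any $c<1/(b+3)$.

Conversely, exact queries can simulate Bernoulli rewards. Run the bandit algorithm for a horizon $T=\mathrm{poly}(n,1/\eta)$ at which its average regret is at most $\eta$, and output a uniformly random played action. ∎

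## Appendix B. Proof for the Offline Algorithm (Lemma 8)

The algorithm uses only differences of values, so we may assume $f(\emptyset)=0$. Let $a=f(Z)$.

### B.1 Estimating a Marginal

Fix a label $(S,i)$. Independently for each level $j$, choose a uniformly random ordering of $H_j$ and a uniform $s_j\in\{L_j+1,\dots,2L_j\}$. Order $H_j'$ arbitrarily.

Let $U$ contain the first $2(s_j-1)$ arms of both $H_j$ and $H_j'$, for every $j$. Then $\psi(U)=0$. Let $J_j$ be the next two arms of $H_j$, and put $J_{\ell+1}=\emptyset$. With $X=S\cup\tau(S,i)\cup U$, compute

$$
d_0=f(\{i\}\cup J_1\mid X),\qquad d_j=\frac12\sum_{e\in J_j}f(\{e\}\cup J_{j+1}\mid X)\quad(1\le j\le\ell).
$$

The estimate is

$$
\hat w=\sum_{j=0}^{\ell}(-2)^jd_j .
$$

This uses $2\ell+2$ queries. All are probes, because the sets added to $X$ have weight $0$ for $j<\ell$ and weight $\pm2^{-\ell}$ for $j=\ell$.

The quantity being estimated is $w_0=f(i\mid X\cup J_1)$. By submodularity,

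$$
f(i\mid S\cup Z)\le w_0\le f(i\mid S). \tag{6}
$$

**Lemma 10.** $\ \mathbb E|\hat w-w_0|\le a/(mk)$.

*Proof.* For $1\le j\le\ell$, define

$$
w_j=\frac12\sum_{e\in J_j}f(e\mid X),\qquad\beta_j=2w_j-f(J_j\mid X),
$$

$$
\lambda_j=\frac12\sum_{e\in J_j}\big[f(e\mid X)-f(e\mid X\cup J_{j+1})\big].
$$

Put $\lambda_0=0$. All $\beta_j$ and $\lambda_j$ are nonnegative by submodularity. The chain rule for marginals gives

$$
d_j=w_j+2w_{j+1}-\lambda_j-\beta_{j+1}\quad(0\le j<\ell),\qquad d_\ell=w_\ell .
$$

The terms $w_1,\dots,w_\ell$ cancel in $\hat w$. Hence

$$
|\hat w-w_0|\le\sum_{j=1}^{\ell}2^{j-1}\beta_j+\sum_{j=1}^{\ell-1}2^j\lambda_j. \tag{7}
$$

*A bound on marginals.* Along a random ordering of $H_j$, the expected marginals are nonincreasing and sum to $f(H_j)\le a$. So for any fixed value of $s_j$, an arm $e$ in any fixed later position of the ordering satisfies

$$
\mathbb E f(e\mid X)\le\mathbb E f(e\mid X\cap H_j)\le\frac{a}{2s_j-1}\le\frac{a}{2L_j}. \tag{8}
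$$

This holds for any fixed choices at the other levels.

*The terms $\lambda_j$.* Fix everything except $s=s_{j+1}$, and indicate the dependence on $s$ by a superscript. We have $X^{(s)}\cup J_{j+1}^{(s)}\subseteq X^{(s+1)}$. For $e\in J_j$, the differences

$$
f(e\mid X^{(s)})-f(e\mid X^{(s)}\cup J_{j+1}^{(s)})
$$

are therefore disjoint drops of a nonnegative, nonincreasing sequence. Their sum over $s$ is at most $f(e\mid X^{(L_{j+1}+1)})$. Averaging over $s$ and using (8),

$$
\mathbb E\lambda_j\le\frac{a}{2L_jL_{j+1}}\le\frac{a}{2L_j^2}.
$$

*The terms $\beta_j$.* Now vary $s=s_j$. Write $J_j=\{e_s,e_s'\}$ in order, so that

$$
\beta_j=f(e_s'\mid X^{(s)})-f(e_s'\mid X^{(s)}\cup\{e_s\}).
$$

By exchangeability, the expectation is unchanged if $e_s'$ is replaced by the last arm $z$ in the ordering of $H_j$. After this replacement, the differences are disjoint drops in the marginal of $z$. Their sum over $s$ is at most $f(z\mid X^{(L_j+1)})$. By (8), $\mathbb E\beta_j\le a/(2L_j^2)$.

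Substituting both bounds in (7) gives

$$
\mathbb E|\hat w-w_0|\le\frac{3a}{4}\sum_{j=1}^{\ell}\frac{2^j}{L_j^2}\le\frac{3a}{4}\cdot\frac{2^\ell}{k^2}\sum_{s\ge0}2^{-s/2}\le\frac{3a\,2^\ell}{k^2}\le\frac{a}{mk}. \qquad ∎
$$

### B.2 The Approximation Guarantee

We run the locally greedy algorithm of Fisher et al. (1978) on these estimates. Start from $S_0=\emptyset$. For $q=1,\dots,k$, compute $\hat w$ for each label $(S_{q-1},i)$ with $i$ in group $q$. Add an arm $i_q$ with the largest estimate to obtain $S_q$.

The last step queried a silent probe $X\cup\{i_k\}\cup J_1$ containing $S_k$. Return the better of this probe and $Z$, and call it $A$. Then $f(A)\ge\max\{a,f(S_k)\}$, and the number of queries is $mk(2\ell+2)+1$.

Let $\eta_q$ be the sum of the absolute estimation errors in group $q$. By Lemma 10, $\mathbb E\sum_q\eta_q\le a$. For any transversal $x=\{x_1,\dots,x_k\}$, inequality (6) and the choice of $i_q$ give

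$$
f(x_q\mid S_{q-1}\cup Z)\le f(i_q\mid S_{q-1})+\eta_q .
$$

Monotonicity and submodularity now yield

$$
f(x\cup Z)\le f(S_k\cup Z)+\sum_qf(x_q\mid S_{q-1}\cup Z)\le a+2f(S_k)+\sum_q\eta_q .
$$

Taking expectations, $f(x\cup Z)\le2a+2\,\mathbb E f(S_k)\le4\,\mathbb E f(A)$. Every probe is contained in $x\cup Z$ for some transversal $x$, which proves Lemma 8. ∎

## Appendix C. Proof for the Hard Functions (Lemma 9)

We start from the linear function $|A\cap x|/k$. Near each tag we add a correction that cancels what the probes with that tag would reveal. A concave term that does not depend on $x$ then restores submodularity.

**The corrections.** Let $\rho=\kappa|C|/3$, which is at least $2$ for large $k$. For each label define

$$
\phi_{S,i}(A)=\left(1-\frac{|(A\cap C)\,\triangle\,\tau(S,i)|}{\rho}\right)_+^2,
$$

$$
b_{S,i}(A)=\frac{\mathbf 1[i\in x]}{k}\,\psi(A\cap H)-\min\left\{\frac{|S\cap x|}{k},\,\theta\right\}.
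$$

Let $B_x=\sum_{(S,i)}\phi_{S,i}\,b_{S,i}$. This function depends on $A$ only through $A\cap Z$. Every tag is at distance $|C|/2\ge\rho$ from both $\emptyset$ and $C$, so $B_x(\emptyset)=B_x(Z)=0$.

Define an additive weight $v$ equal to $1/\rho$ on each tag arm, to $|\psi(e)|/(\theta k)$ on each helper arm $e$, and to $0$ on main arms. By (1), $V:=v(Z)$ lies in $[3/\kappa,\,3/\kappa+1]$.

Write $\partial_e$ for the first difference obtained by adding $e$. We claim that, for distinct arms $e$ and $e'$,

$$
|\partial_eB_x|\le4\theta\,v(e),\qquad|\partial_e\partial_{e'}B_x|\le4\theta\,v(e)v(e'). \tag{9}
$$

The supports of distinct $\phi_{S,i}$ are more than $\rho\ge2$ apart. Each first or second difference therefore involves at most one label. For that label:

- The factor $\phi_{S,i}$ lies in $[0,1]$ and depends only on tag arms. Its first differences are at most $2/\rho$ in magnitude, and its second differences are at most $2/\rho^2$.
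- The factor $b_{S,i}$ has magnitude at most $2\theta$, by (1). It is affine in the helper arms, with slope at most $\theta v(e)$ in magnitude for arm $e$.

Multiplying these bounds proves (9).

**The concave term.** Define

$$
\Gamma(A)=2\theta\,v(A)\,\big(2V+2-v(A)\big).
$$

For distinct $e,e'\notin A$,

$$
\partial_e\Gamma(A)=2\theta\,v(e)\big(2V+2-2v(A)-v(e)\big)\ge4\theta\,v(e),
$$

$$
\partial_e\partial_{e'}\Gamma(A)=-4\theta\,v(e)v(e').
$$

Together with (9), this shows that $B_x+\Gamma$ is monotone and submodular. It equals $0$ at $\emptyset$ and attains its maximum $\sigma:=\Gamma(Z)=2\theta V(V+2)$ at $Z$. Since $3\le V\le3/\kappa+1$, we have $30\theta\le\sigma\le c_0\theta$ for an absolute constant $c_0$.

**The function.** Set

$$
f_x(A)=\frac{|A\cap x|}{k}+B_x(A)+\Gamma(A).
$$

This function is normalized, monotone, and submodular. It satisfies (a), and $f_x(Z)=\sigma$.

On a probe (2), we have $\phi_{S,i}=1$, and the factors $\phi$ of all other labels vanish. Also,

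$$
|A\cap x|=|S\cap x|+\mathbf 1[i\in x]\,\mathbf 1[i\in U],\qquad\psi(U)=\mathbf 1[i\in U]+\psi(A\cap H).
$$

Substituting these identities gives (3). ∎

## Appendix D. Proof for the Regret Lower Bound (Theorem 7)

Fix $\theta$ so that $c_0\theta\le1/50$. Then $\theta$ and $m$ are absolute constants.

### D.1 The Problem and Its Offline Algorithm

Take six disjoint copies $\Omega_0,\dots,\Omega_5$ of the ground set of Section 6.2, so that $n=\Theta(k)$. Write an action as $(A_0,\dots,A_5)$, where $A_b\subseteq\Omega_b$. There are three kinds of feasible action.

- **Exploration actions:** $A_0\in\mathcal P$, $A_1=Z$, and the other components are empty.
- **Block actions:** $A_0\in\mathcal S$, $A_b=\Omega_b$ for one $b\ge1$, and the other components are empty.
- **Spread actions:** all six components lie in $\mathcal S$.

Let $F$ be any nonnegative monotone submodular function. Write $Z_1$ for the copy of $Z$ in $\Omega_1$, and let $\Omega'=\Omega_1\cup\dots\cup\Omega_5$.

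Apply Lemma 8 to the function $A\mapsto F(A\cup Z_1)$ on $\Omega_0$. Its queries are exploration actions. If $A_0^*$ is the component of $\mathrm{OPT}$ in $\Omega_0$, the output $A\in\mathcal S$ satisfies

$$
4\,\mathbb E F(A)\ge4\,\mathbb E F(A\mid Z_1)\ge F(A_0^*\mid Z_1)\ge F(A_0^*\mid\Omega')\ge F(\mathrm{OPT})-F(\Omega').
$$

By submodularity and monotonicity,

$$
\sum_{b=1}^5F(A\cup\Omega_b)\ge4F(A)+F(A\cup\Omega')\ge4F(A)+F(\Omega').
$$

The best of these five block actions therefore has expected value at least $F(\mathrm{OPT})/5$. This proves part 1.

### D.2 The Reward Functions

Let $T\le e^{\theta^2k/8}$, and set

$$
\Delta=\min\left\{1,\ \theta\left(\frac{k}{40\,T\epsilon_0^2}\right)^{1/3}\right\}.
$$

Draw independent uniform transversals $x^0,\dots,x^5$. The rewards are Bernoulli with mean

$$
F(A)=\frac\Delta4f_{x^0}(A_0)+\frac1{10}\sum_{b=1}^5\min\{f_{x^b}(A_b),1\}.
$$

Truncation preserves monotone submodularity. Thus $F$ is normalized, monotone, submodular, and bounded by $1$. A spread action containing all six transversals shows that

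$$
\tfrac15F(\mathrm{OPT})\ge\tfrac1{10}+\tfrac\Delta{20}. \tag{10}
$$

Call an action *heavy* if some component $A_b\in\mathcal P$ is heavy for $x^b$. Define:

- $E$, the event that a heavy action is played;
- $E'$, the event that an action with a heavy component $b\ge1$ is played;
- $Y$, the number of exploration actions played.

Outside $E'$, the second term of $F$ is at most $1/10$ on every played action, and at most $1/20$ on exploration actions. It is always at most $1/2$.

Outside $E$, every played action has $f_{x^0}(A_0)\le\sigma+\epsilon_0\le1/25$. Always $f_{x^0}\le2$.

Combining these bounds with (10), and averaging also over the transversals, gives

$$
\mathbb E[\mathcal R_T]\ge\frac{\Delta T}{25}+\frac{\mathbb EY}{20}-\frac{\Delta T}{2}\,\mathbb P(E)-T\,\mathbb P(E'). \tag{11}
$$

### D.3 Probability of Playing a Heavy Action

**The event $E'$.** Each component $b\ge1$ of a feasible action is empty, full, or silent. By (3), its contribution to $F$ does not depend on $x^b$ unless it is heavy. Until $E'$ occurs, the run can therefore be coupled with one that is independent of $x^1,\dots,x^5$. By (4), as $k\to\infty$,

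$$
T\,\mathbb P(E')\le5T^2p=o(1). \tag{12}
$$

**The event $E$.** Define $F_\circ$ on $D$ by replacing $f_{x^b}(A_b)$ with $\Gamma(A_b)$ whenever $A_b\in\mathcal P$. This function is independent of all six transversals.

On block and spread actions that are not heavy, $F=F_\circ$. On exploration actions that are not heavy, $|F-F_\circ|\le\Delta\epsilon_0/4$ and $3\theta\le F_\circ\le1/2$. The inequality

$$
\mathrm{KL}\big(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(z)\big)\le\frac{(y-z)^2}{z(1-z)}
$$

then bounds the divergence of such an exploration round by $\Delta^2\epsilon_0^2/\theta$.

Consider two further joint laws of the transversals and the history.

- Under $\mathbb P_\circ$, every reward has mean $F_\circ$.
- Under $\tilde{\mathbb P}$, rewards have mean $F$ before the first heavy action, and mean $F_\circ$ from that round on.

The laws $\mathbb P$ and $\tilde{\mathbb P}$ agree up to and including the choice of the first heavy action. Hence $\tilde{\mathbb P}(E)=\mathbb P(E)$, and the chain rule gives

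$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P_\circ)\le\frac{\Delta^2\epsilon_0^2}{\theta}\,\mathbb EY .
$$

Under $\mathbb P_\circ$ the history is independent of the transversals. So $\mathbb P_\circ(E)\le6Tp\le e^{-\theta^2k/4}$ for large $k$.

Data processing, applied to the indicator of $E$, gives

$$
\tilde{\mathbb P}(E)\,\ln\frac1{\mathbb P_\circ(E)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P_\circ)+\ln2 .
$$

Therefore

$$
\mathbb P(E)\le\frac{4}{\theta^2k}\left(\frac{\Delta^2\epsilon_0^2}{\theta}\,\mathbb EY+1\right). \tag{13}
$$

### D.4 Final Regret

Substituting (12) and (13) in (11),

$$
\mathbb E[\mathcal R_T]\ge\Delta T\left(\frac1{25}-\frac2{\theta^2k}\right)+\mathbb EY\left(\frac1{20}-\frac{2\Delta^3T\epsilon_0^2}{\theta^3k}\right)-o(1).
$$

The coefficient of $\mathbb EY$ is nonnegative by the choice of $\Delta$. For large $k$ we also have $\Delta T\ge1$, so the right side is at least $\Delta T/50$.

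Finally, $k/\epsilon_0^2\ge k^5/(36m^2)$ and $n=\Theta(k)$. Hence

$$
\mathbb E[\mathcal R_T]\ge c\,\min\{T,\ n^{5/3}T^{2/3}\}
$$

for an absolute constant $c>0$. This bound holds on average over the transversals, so it holds for some fixed choice of them. ∎
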